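# Spanners for Markov Chains: Sparse Transition Models That Withstand Any Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering in a Hidden Markov Model with $n$ states takes $n^2$ operations per time step. Deleting unlikely transitions lowers this cost, but a single observation can make a deleted transition certain. We determine how small a transition model can be if it has to withstand all evidence. For every $c>1$, every irreducible stationary Markov chain can be replaced by one with $n^{1+2/(c+1)}$ parameters, up to logarithmic factors, under which any evidence of probability $z$ keeps probability at least $z^c$. One replacement serves all horizons and all observation models, with no mixing-rate assumption and no additive error. The exponent is that of graph spanners, and we prove that it is optimal for every representation of the transition matrix. If the observation model is fixed in advance and a small additive loss per step is allowed, the optimal exponent drops to $1+1/c$.

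## 1 Introduction

The forward algorithm for a Hidden Markov Model (HMM) touches every transition in every time step. Marwitz, Möller, Bender, and Gehrke [1] therefore keep only the *top-$p$* transitions of each state, i.e., the most probable ones up to total probability $p$. They bound the total variation error of the predicted state by $(1-p)/\gamma$, where $\gamma$ is the minimal mixing rate.

This leaves three issues open. The bound is void if $\gamma=0$. The resulting model need not be sparse. Most importantly, the bound does not cover observations. In the weather model of [1], top-$0.9$ deletes the transition from *sunny* to *thunderstorm*. An agent who then sees a thunderstorm after a sunny day holds evidence of probability zero and cannot continue filtering.

We ask for a small model that explains *every* course of events almost as well as the original does. We measure this by the log-loss, the standard criterion for sequence models. Our main result gives, for a stationary chain $P$, a chain $Q$ with about $n^{1+2/(c+1)}$ parameters such that

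$$\Pr_Q[S_0\in A_0,\dots,S_T\in A_T]\ \ge\ \Pr_P[S_0\in A_0,\dots,S_T\in A_T]^{\,c}$$

for all $T$ and all sets of states $A_0,\dots,A_T$. The requirement is demanding at both extremes. The sets may be chosen to avoid exactly the transitions that we keep. They may also describe a region that $P$ leaves very rarely, and then $Q$ must preserve this tiny rate up to the factor $c$.

**Contribution.** We combine sampled transitions with a few shared fallback transitions, called hubs. Up to logarithmic factors, we show that (i) size $n^{1+2/(c+1)}$ suffices to keep the log-loss of all evidence within the factor $c$ (Theorem 4.5); (ii) for every observation model, the cumulative error of the resulting filter in predicting observations is at most $c-1$ times the information that they carry about the states (Corollary 4.6); (iii) size $n^{1+1/c}$ suffices for one fixed observation model, with a small additive loss (Theorem 5.1); and (iv) both exponents are optimal, whereas preserving state distributions in total variation under all evidence requires size $n^2$ (Theorem 5.2).

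**Related Work.** Boyen and Koller [2] bound the error of approximate filtering through the mixing rate, and [1] adapts their argument. Siddiqi and Moore [3] speed up inference with transition matrices whose rows are constant outside a few entries. Henter and Kleijn [4] sparsify processes by minimizing the entropy rate. These works give no size bound for approximating an arbitrary HMM. Sharan et al. [5] need no mixing: they reach excess loss $\varepsilon$ with a Markov model of order $(\log n)/\varepsilon$. For $k$ symbols, that model has $n^{(\log k)/\varepsilon}$ contexts and is tied to one observation model.

The closest results concern directed spectral sparsifiers [6] and singular value sparsifiers [7, 8], for which Anand [9] reports optimal size. They preserve all powers of a transition matrix in a spectral sense. For likelihoods they give additive errors, while likelihoods usually decay exponentially in $T$. Indeed, no proper subgraph can satisfy the inequality above. For the uniform chain, lower bounds on such probabilities are known from expander walks [10]. Our exponent equals that of graph spanners of odd stretch $c$ [11]. The classical lower bound for spanners rests on the girth conjecture, whereas ours is unconditional.

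Our construction uses known parts: expander decomposition [12], the sampling scheme of [6], and a rank-one correction of marginals [13]. The analysis uses the variational view of Donsker and Varadhan [14]. The main new step is Lemma 4.3, which turns a spectral bound into an exponential inequality without additive error.

**Structure.** We first define evidence and stretch. Second, we construct the sparse model. Third, we bound its stretch for a single time step and then for all time steps. Fourth, we evaluate the trade-off against a fixed observation model and against lower bounds.

## 2 Hidden Markov Models under Arbitrary Evidence

In this section, we fix the guarantee that we aim for. Logarithms are natural, $0\log0=0$, and KL denotes the Kullback–Leibler divergence.

**Definition 2.1 (Hidden Markov Model).** An HMM consists of a Markov chain $(S_t)_{t\ge0}$ on $n\ge2$ states, with initial distribution $\mu$ and row-stochastic transition matrix $P$, and of observations $O_t$. Given the states, the observations are independent and $O_t$ has distribution $B(S_t,\cdot)$.

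**Definition 2.2 (Evidence).** *Evidence* is a sequence $g=(g_0,\dots,g_T)$ of non-negative functions on the states. Its *likelihood* and *loss* are

$$Z_P(g)=\mathbb E_P\prod_{t=0}^Tg_t(S_t),\qquad \ell_P(g)=-\log Z_P(g).$$

If $Z_P(g)>0$, the *posterior* $\Pi$ is the path law of the chain reweighted by $\prod_tg_t(S_t)/Z_P(g)$. The *information gain* is $J(g)=\mathrm{KL}(\Pi\|P)$, where $P$ also denotes the prior path law.

**Example 2.3.** Observing $o_t$ corresponds to $g_t=B(\cdot,o_t)$. Seeing a raincoat in the weather model of [1] gives $g_t(\textit{sunny})=0.35$. Learning that $S_t\in A_t$ gives the indicator function of $A_t$, and observing nothing gives $g_t=1$.

The posterior is a time-inhomogeneous Markov chain. By Jensen's inequality, every path law $\Pi'$ satisfies

$$\log Z_P(g)\ \ge\ \mathbb E_{\Pi'}\sum_t\log g_t(S_t)-\mathrm{KL}(\Pi'\|P),\tag{1}$$

with equality for the posterior. In particular, $J(g)\le\ell_P(g)$ if $g\le1$.

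**Definition 2.4 (Stretch).** Let $P$ be irreducible with stationary distribution $\pi$. A transition matrix $Q$ has *stretch $c$* if, with both chains started in $\pi$, all evidence satisfies $Z_Q(g^c)\ge Z_P(g)^c$.

For $g\le1$, stretch $c$ implies $\ell_Q(g)\le c\,\ell_P(g)$. Indicator functions give the inequality from the introduction.

## 3 Inference in Hidden Markov Models with Hubs

Finite stretch requires every transition of $P$ to remain possible. We achieve this cheaply by letting many transitions share parameters.

**Definition 3.1 (Hub Matrix).** A *hub matrix* is a transition matrix written as $Q=A+\sum_lx_ly_l^\top$, with a non-negative matrix $A$ and non-negative vectors $x_l,y_l$. Each $x_ly_l^\top$ is a *hub*. The *size* is the total number of non-zero entries of $A$ and of all $x_l,y_l$.

A hub acts as a silent intermediate state. Advancing a forward or backward message takes time linear in the size.

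**Example 3.2.** The uniform transition matrix is a single hub of size $2n$. Its top-$p$ version has at least $pn^2$ entries.

We work with the *flow* $w_{ij}=\pi_iP_{ij}$, viewed as a weighted bipartite graph between $n$ row vertices and $n$ column vertices. Let

$$U=\frac1{\min\{w_{ij}:w_{ij}>0\}},\qquad \phi=\frac1{8\log_2(4n)}.$$

A *piece* is the restriction of the flow to a set of edges. When we discuss a single piece, we discard its isolated vertices, scale it to total mass one, and again call it $w$. We write $\nu,\nu'$ for its row and column sums and $h=\nu\nu'^\top$ for its ideal hub.

**Lemma 3.3 (Decomposition).** *For every $D\ge1$, the edges of the flow can be partitioned into a remainder with $O(nD\log U)$ edges and pieces with $O(n\log n\log U)$ vertices in total, such that each piece satisfies:*

- *(a) every cut has weight at least $\phi/2$ times the smaller of the weighted volumes of its sides;*
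- *(b) all $\nu_i$ and $\nu'_j$ are at least $\phi/(2n)$;*
- *(c) $h\ge\frac{\phi^2D}{8n}\,w$ entrywise.*

*Proof.* Split the edges into $O(\log U)$ classes within which weights differ by at most a factor of two. While a class has $M>nD$ edges left, perform the following round on its unweighted graph.

Give each vertex $x$ the weight $\deg(x)+M/n$, so the total weight is $4M$. Starting from the set of all vertices, split a part whenever it has a cut with fewer edges than $\phi$ times the weight of the lighter side. A vertex is on the lighter side at most $\log_2(4n)$ times. Hence at most $4M\phi\log_2(4n)=M/2$ edges are cut. The final parts with at least two vertices become pieces, and the cut edges pass to the next round. There are $O(\log n)$ rounds per class, each using at most $2n$ vertices.

The stopping rule gives (a). Applied to a single vertex, it also shows that all degrees within a piece are at least $\phi M/n$. In a piece with $M'\le M$ edges, we therefore have $\nu_i,\nu'_j\ge\phi M/(2nM')$ and $w_{ij}\le2/M'$. This gives (b) and

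$$\frac{h_{ij}}{w_{ij}}\ge\frac{\phi^2M^2}{8n^2M'}\ge\frac{\phi^2D}{8n}.\qquad\square$$

We next approximate the smoothed piece $w^\eta=(1-\eta)w+\eta h$.

**Lemma 3.4 (Sampling a Piece).** *Let $0<10\lambda\le\eta<1$. For a piece with $N$ vertices, there is a non-negative matrix $\tilde w$, consisting of $O(N\lambda^{-2}\log n)$ entries and one hub, with row sums $\nu$, column sums $\nu'$, and $\tilde w\ge\eta h/2$, such that all complex vectors $x,y$ satisfy*

$$\Big|\sum_{i,j}(w^\eta-\tilde w)_{ij}\,x_i\overline{y_j}\Big|\le\frac{5\lambda}2\sum_{i,j}h_{ij}|x_i-y_j|^2.\tag{2}$$

*Proof.* Let $\|X\|_*$ be the spectral norm of the matrix with entries $X_{ij}/\sqrt{\nu_i\nu'_j}$. Put $R=40\lambda^{-2}\log n$. Keep each entry independently with probability $\min\{1,Rw_{ij}(1/\nu_i+1/\nu'_j)\}$, and divide kept entries by that probability. Call the result $\hat w$. It has at most $RN$ entries in expectation, and each random entry is at most $\min\{\nu_i,\nu'_j\}/R$.

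We use the matrix Bernstein inequality [15, Theorem 1.6]. If independent centered $d_1\times d_2$ matrices $X_e$ have norm at most $1/R$, and so do $\sum\mathbb EX_eX_e^\top$ and $\sum\mathbb EX_e^\top X_e$, then

$$\Pr\Big[\big\|\textstyle\sum_e X_e\big\|\ge\lambda\Big]\le(d_1+d_2)e^{-3R\lambda^2/8}\qquad(\lambda\le1).$$

The bound on the random entries gives these hypotheses for the rescaled entries of $\hat w-w$. It also gives them, with $d_1=d_2=1$, for the relative error of each row and column sum. So, with high probability, $\hat w$ has $O(RN)$ entries, $\|\hat w-w\|_*\le\lambda$, and all row and column sums are correct up to a factor $1\pm\lambda$.

Let $\rho=\nu-(1-\eta)\hat w\mathbf 1$ and $\rho'=\nu'-(1-\eta)\hat w^\top\mathbf 1$. These vectors have the same total $\tau$. Set

$$\tilde w=(1-\eta)\hat w+\rho\rho'^\top/\tau,$$

which has the required sums. The numbers $\rho_i/\nu_i$, $\rho'_j/\nu'_j$, and $\tau$ all lie in $[\eta-\lambda,\eta+\lambda]$. Hence $|\rho_i\rho'_j/\tau-\eta h_{ij}|\le4\lambda h_{ij}$. This yields $\tilde w\ge\eta h/2$ and, since $\|h\|_*=1$, also $\|w^\eta-\tilde w\|_*\le5\lambda$.

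Finally, $w^\eta-\tilde w$ has zero row and column sums, so we may center $x$ and $y$. The left side of (2) is thus at most $5\lambda\sqrt{\operatorname{Var}_\nu x\,\operatorname{Var}_{\nu'}y}$. The claim follows from $\operatorname{Var}_\nu x+\operatorname{Var}_{\nu'}y\le\sum h_{ij}|x_i-y_j|^2$. $\square$

**Algorithm 1 (Build the hub matrix).** The input is $P$ with parameters $D,\eta,\lambda$.

1. Decompose the flow by Lemma 3.3 and keep the remainder unchanged.
2. Replace each piece by the matrix from Lemma 3.4, scaled back to the mass of the piece.
3. Add all parts to obtain a flow $\tilde w$, and return $Q_{ij}=\tilde w_{ij}/\pi_i$.

All row and column sums are preserved. Therefore $Q$ is a hub matrix with stationary distribution $\pi$ and size

$$O\big(n(D+\lambda^{-2}\log^2n)\log U\big).\tag{3}$$

## 4 Bounding the Stretch

We now choose the parameters and analyze Algorithm 1. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Then $F(x)=e^x\chi(x)$ is a Schwartz function. So we can write

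$$F(x)=\int\hat F(\xi)e^{\mathrm i\xi x}\,d\xi,\qquad C_0=\int|\hat F(\xi)|(1+\xi^2)\,d\xi,$$

where $C_0\ge1$ is an absolute constant. For $n\ge8$ and $1+1/\log n\le c\le\log n$, set

$$K=\frac{8\big(2+\log(4n/\phi)\big)}{\phi^2},\qquad \eta=\frac1{K\log^2n},\qquad \Theta=n^{1/(c+1)},$$

$$D=\frac{48c\,\Theta^2}{\eta\phi^2},\qquad \lambda=\frac{\eta(c-1)}{240\,C_0c^2\Theta}.$$

With these values, (3) is $O(n\Theta^2\log^{14}n\log U)$.

### 4.1 Stretch in a Single Time Step

Evidence changes the joint distribution of two consecutive states from $w$ to some matrix $r$. We charge all errors to the following measure of this change.

**Definition 4.1 (Steering Cost).** Let $r$ and $w$ be non-negative matrices, with $r_{ij}=0$ whenever $w_{ij}=0$. Let $\alpha,\beta$ be the row and column sums of $r$, and $\nu,\nu'$ those of $w$, omitting zero rows and columns of $w$. Put

$$p_i=\sqrt{\alpha_i/\nu_i},\qquad q_j=\sqrt{\beta_j/\nu'_j},\qquad \sigma_{ij}=p_iq_j.$$

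The *steering cost* is

$$\mathcal C_w(r)=\sum r\log\frac r{w\sigma}=\sum r\log\frac rw-\frac12\sum\alpha\log\frac\alpha\nu-\frac12\sum\beta\log\frac\beta{\nu'}.\tag{4}$$

Here and below, products are entrywise and sums without indices run over all entries. From $x\log(x/y)\ge x-y$, we get

$$\mathcal C_w(r)\ \ge\ \sum r-\sum w\sigma\ =\ \tfrac12\sum w_{ij}(p_i-q_j)^2\ \ge\ 0.\tag{5}$$

We first show that smoothing a piece raises the cost only slightly.

**Lemma 4.2 (Cost of Smoothing).** *Let $r$ be a probability distribution on the edges of a piece $w$. Then $r'=(1-\eta)r+\eta\,\alpha\beta^\top$ has the same marginals, and $\mathcal C_{w^\eta}(r')\le(1+\eta K)\,\mathcal C_w(r)$.*

*Proof.* The log-sum inequality gives $\mathcal C_{w^\eta}(r')\le(1-\eta)\mathcal C_w(r)+\eta\,\mathcal C_h(\alpha\beta^\top)$. It remains to show $\mathcal C_h(\alpha\beta^\top)\le K\mathcal C_w(r)$.

Give the vertices of the piece the probabilities $\nu_i/2$ and $\nu'_j/2$. Let $\psi$ equal $p$ on rows and $q$ on columns. Then $\mathcal C_h(\alpha\beta^\top)=\operatorname{Ent}(\psi^2)$, where $\operatorname{Ent}(f)=\mathbb E[f\log(f/\mathbb Ef)]$. Rothaus's lemma [16] states that

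$$\operatorname{Ent}(\psi^2)\le\operatorname{Ent}\big((\psi-\mathbb E\psi)^2\big)+2\operatorname{Var}\psi.$$

By Lemma 3.3(b), every $f\ge0$ satisfies $f\le(4n/\phi)\mathbb Ef$. So the right side is at most $(2+\log(4n/\phi))\operatorname{Var}\psi$.

By Cheeger's inequality [17], conductance at least $\phi/2$ implies a spectral gap of at least $\phi^2/8$. That is, $\operatorname{Var}\psi\le8\phi^{-2}\cdot\frac12\sum w_{ij}(p_i-q_j)^2$. Now apply (5). $\square$

The next lemma controls the sampling error. Moderate values of an exponential are superpositions of the bilinear forms in (2). For large values, the hub and the gap between $e^z$ and $e^{z/c}$ absorb the error.

**Lemma 4.3 (Exponential Inequality).** *Consider a piece. Let $p,q\ge0$ satisfy $\sum\nu_ip_i^2=\sum\nu'_jq_j^2=1$, and let $s,t$ be real vectors. With $\sigma_{ij}=p_iq_j$ and $z_{ij}=s_i-t_j$,*

$$c\Big(\sum w^\eta\sigma e^{z/c}-1\Big)\ \le\ \sum\tilde w\,\sigma e^z-1.$$

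*Proof.* Put $E=w^\eta-\tilde w$ and $G(z)=e^z-ce^{z/c}+c-1$. The marginals of $\tilde w$ give $1-\sum\tilde w\sigma=\frac12\sum\tilde w_{ij}(p_i-q_j)^2$. Hence the claim is equivalent to

$$c\sum E\sigma e^{z/c}\ \le\ \Gamma:=\sum\tilde w_{ij}\Big(\sigma_{ij}G(z_{ij})+\frac{c-1}2(p_i-q_j)^2\Big).\tag{6}$$

We have $G(0)=0$, and $G'(z)=e^z-e^{z/c}$ has the sign of $z$. For $|z|\le1$, moreover, $|G'(z)|\ge(1-1/c)|z|/e$. Thus $G(z)\ge\frac{c-1}{6c}\min\{1,z^2\}$. Since $\tilde w\ge\eta h/2$,

$$\Gamma\ge\frac{\eta(c-1)}{12c}\,\mathcal D,\qquad \mathcal D:=\sum h_{ij}\Big((p_i-q_j)^2+\sigma_{ij}\min\{1,z_{ij}^2\}\Big).\tag{7}$$

Split $e^{z/c}=f_1(z)+f_2(z)$ with $f_1(z)=\Theta F(z/c-\log\Theta)$. Then $0\le f_2(z)\le e^{z/c}$, and $f_2$ vanishes for $z\le c\log\Theta$. We show that each part contributes at most $\Gamma/2$ to the left side of (6).

*Moderate values.* For real $\xi$, let $x_i=p_ie^{\mathrm i\xi s_i/c}$ and $y_j=q_je^{\mathrm i\xi t_j/c}$. Then $x_i\overline{y_j}=\sigma_{ij}e^{\mathrm i\xi z_{ij}/c}$ and

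$$|x_i-y_j|^2=(p_i-q_j)^2+\sigma_{ij}\big|e^{\mathrm i\xi z_{ij}/c}-1\big|^2.$$

The last squared modulus is at most $\min\{4,\xi^2z_{ij}^2\}\le4(1+\xi^2)\min\{1,z_{ij}^2\}$. So (2) gives

$$\Big|\sum E\sigma e^{\mathrm i\xi z/c}\Big|\le10\lambda(1+\xi^2)\,\mathcal D.$$

Integrate against $\Theta\hat F(\xi)e^{-\mathrm i\xi\log\Theta}$. By the choice of $\lambda$ and by (7),

$$c\sum E\sigma f_1(z)\le10\,c\,C_0\Theta\lambda\,\mathcal D\le\Gamma/2.$$

*Large values.* Put $\kappa_0=\phi^2D/(8n)$. Lemma 3.3(c) says $h\ge\kappa_0w$. Both matrices have mass one, so $\kappa_0\le1$ and $h\ge\kappa_0w^\eta$. Consequently,

$$\tilde w\ge\kappa w^\eta\qquad\text{for}\qquad\kappa=\eta\kappa_0/2=3c\,\Theta^{1-c}\le1.$$

For $z\ge c\log\Theta$, we have $G(z)\ge e^{z/c}(\Theta^{c-1}-c)\ge2ce^{z/c}/\kappa$. Therefore

$$c\sum E\sigma f_2(z)\le\frac c\kappa\sum\tilde w\sigma f_2(z)\le\frac12\sum\tilde w\sigma G(z)\le\Gamma/2.\qquad\square$$

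We now combine both lemmas and sum over the pieces.

**Theorem 4.4 (One-Step Bound).** *Let $w$ and $\tilde w$ be the flows of $P$ and $Q$, and let $c'=c+1/\log n$. Let $r$ be a probability distribution on the edges of $w$, and let $u,v\ge0$ be vectors with $u_iv_j>0$ whenever $r_{ij}>0$. Then*

$$\sum r_{ij}\log\frac{u_iw_{ij}v_j}{r_{ij}}\ \le\ (c'-1)\,\mathcal C_w(r)+u^\top\tilde wv-\sum r.\tag{8}$$

*Proof.* First, let $w$ be a single piece and $r$ a distribution on its edges. Take $p,q,\sigma$ from Definition 4.1 and $r'$ from Lemma 4.2. Set $s_i=\log(u_i/p_i)$ if $p_i>0$ and $t_j=-\log(v_j/q_j)$ if $q_j>0$, with zeros elsewhere. Then $\sigma_{ij}e^{z_{ij}}\le u_iv_j$, with equality if $\sigma_{ij}>0$.

Apply $ax\le a\log(a/b)+be^x-a$ entrywise with $a=r'$, $b=w^\eta\sigma$, and $x=z/c$. Since $r$ and $r'$ have the same marginals, Lemmas 4.2 and 4.3 give

$$\sum rz=\sum r'z\le c\,\mathcal C_{w^\eta}(r')+c\Big(\sum w^\eta\sigma e^{z/c}-1\Big)\le c(1+\eta K)\,\mathcal C_w(r)+u^\top\tilde wv-1.$$

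The left side of (8) equals $\sum rz-\mathcal C_w(r)$, and $c(1+\eta K)\le c'$. This proves (8) for a normalized piece.

Next, let the piece have mass $W$ and let $r$ have mass $R>0$. Applying the normalized case to $w/W$, $r/R$, and $uW/R$, and multiplying by $R$, gives (8) again. For $R=0$, it is trivial. On the remainder, $\tilde w=w$, and (8) follows from $\log x\le x-1$ and (5).

Finally, restrict the given $r$ to each part $w^l$ of the decomposition and add the inequalities. It remains to check $\sum_l\mathcal C_{w^l}(r^l)\le\mathcal C_w(r)$. In the last expression of (4), the first sum is additive over the parts. By the log-sum inequality, each of the two subtracted sums can only grow when it is split into parts. $\square$

### 4.2 Overall Stretch

Along a posterior, the steering costs add up to the information gain, apart from boundary terms. This takes the place of the contraction by $1-\gamma$ used in [1, 2].

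**Theorem 4.5 (Sparse Model for All Evidence).** *For every irreducible transition matrix $P$ and every $c>1$, there is a hub matrix $Q$ with stationary distribution $\pi$, stretch $c$, and size*

$$O\big(n^{1+2/(c+1)}\log^{14}n\,\log U\big),$$

*where the implied constant is absolute. More generally, let both chains start in any distribution $\mu$, and put $\omega=\max_i\mu_i/\pi_i$. Then all evidence, of any length, satisfies*

$$Z_Q(g^c)\ \ge\ \omega^{-(c-1)/2}\,Z_P(g)^c.\tag{9}$$

*Proof.* We first derive (9) from (8), writing $c$ for the constant $c'$ in (8). By continuity, we may assume $g>0$. Let $\Pi$ be the posterior of $P$ given $g$. Let $\alpha_t$ be the law of $S_t$ and $r_t$ that of $(S_{t-1},S_t)$ under $\Pi$. Put

$$d_t=\mathrm{KL}(\alpha_t\|\pi),\qquad e_0=\mathrm{KL}(\alpha_0\|\mu),\qquad e_t=\mathrm{KL}(r_t\|w)-d_{t-1}\quad(t\ge1).$$

As $\Pi$ is Markov, the chain rule gives $J(g)=\sum_{t=0}^Te_t$. By (4), $\mathcal C_w(r_t)=e_t+(d_{t-1}-d_t)/2$.

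Define the backward messages of the *sparse* model by $f_T=g_T^c$ and $f_{t-1}=g_{t-1}^c\cdot Qf_t$. Then $Z_Q(g^c)=\sum_i\mu_if_0(i)$. Apply (8) with

$$r=r_t,\qquad v=f_t,\qquad u_i=\frac{\alpha_{t-1}(i)}{\pi_i\,(Qf_t)(i)}.$$

Here $u^\top\tilde wv=1$, so

$$\mathbb E_\Pi\log\frac{f_t(S_t)}{(Qf_t)(S_{t-1})}\ \le\ e_t+(c-1)\,\mathcal C_w(r_t)\ =\ c\,e_t+\frac{c-1}2(d_{t-1}-d_t).$$

Summed over $t=1,\dots,T$, the left side telescopes to $c\,\mathbb E_\Pi\sum_{t=0}^T\log g_t(S_t)-\mathbb E_\Pi\log f_0(S_0)$. Jensen's inequality gives $\mathbb E_\Pi\log f_0(S_0)\le\log Z_Q(g^c)+e_0$. Also, $d_0\le e_0+\log\omega$ and $d_T,e_0\ge0$. Thus

$$c\,\mathbb E_\Pi\sum_t\log g_t(S_t)\ \le\ \log Z_Q(g^c)+cJ(g)+\frac{c-1}2\log\omega.$$

By the equality case of (1), this is (9).

It remains to choose $Q$. If $n<8$ or $c\le1+2/\log n$, then $Q=P$ meets the size bound. Otherwise, run Algorithm 1 with the parameters for $\min\{c-1/\log n,\ \log n\}$. Then $\Theta^2=O(n^{2/(c+1)})$, and Theorem 4.4 gives (8) with a constant at most $c$. This suffices because steering costs are non-negative. $\square$

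For HMMs, we obtain a guarantee that improves as the observations become less informative.

**Corollary 4.6 (Filtering).** *Let both chains start in $\pi$. All evidence with $Z_P(g)>0$ satisfies*

$$\ell_Q(g)\le\ell_P(g)+(c-1)J(g).$$

*Moreover, for every observation model and every $T$,*

$$\sum_{t=0}^T\mathbb E_P\,\mathrm{KL}\big(P(O_t\mid O_{<t})\,\big\|\,Q(O_t\mid O_{<t})\big)\ \le\ (c-1)\,I(S_{0:T};O_{0:T}),$$

*where $I$ is the mutual information under $P$.*

*Proof.* Apply (9) and then (1) to $g^{1/c}$, with $\Pi'$ the posterior given $g$:

$$\log Z_Q(g)\ge c\log Z_P(g^{1/c})\ge\mathbb E_{\Pi'}\sum_t\log g_t(S_t)-cJ(g)=\log Z_P(g)-(c-1)J(g).$$

Now average over observations drawn from $P$. The mean of $J$ is the mutual information. By the chain rule, the mean of $\ell_Q-\ell_P$ is the stated sum. $\square$

Reducible chains and chains with very large $U$ are covered by applying Theorem 4.5 to $(1-\varepsilon)P+\frac\varepsilon n\mathbf 1\mathbf 1^\top$. This matrix has $U\le(n/\varepsilon)^2$ and $\omega\le n/\varepsilon$, and it lowers likelihoods by at most the factor $(1-\varepsilon)^T$. Take $\varepsilon=1/T_{\max}$ for a horizon $T_{\max}\ge2$. For every chain, we then get size $O(n^{1+2/(c+1)}\log^{14}n\log(nT_{\max}))$ and

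$$\ell_Q(g)\le c\,\ell_P(g)+O\big(c\log(nT_{\max})\big)$$

for all initial distributions and all evidence $g\le1$ with $T\le T_{\max}$.

## 5 Evaluating the Trade-off

We evaluate the exponent of Theorem 4.5 in two ways. First, we show how much can be saved when only one observation model matters. Second, we prove that neither exponent can be improved.

### 5.1 A Fixed Observation Model

A fixed observation model cannot adapt to the transitions that we sample. In this case, one uniform hub is enough. The proof uses a second-moment argument of the kind known from particle filters [18].

**Theorem 5.1 (Sparse Model for One Observation Model).** *Consider any HMM with $k\ge2$ observation symbols. Let $c>1$, $0<\varepsilon\le1$, and let $L=O(c\varepsilon^{-1}\log(n/\varepsilon))$ be the least positive integer with*

$$c\log n+\log(64(L+1))\le\varepsilon L/2.$$

*There is a hub matrix $Q$ of size $O(n^{1+1/c}L^5\log k)$ such that the evidence $g$ of every possible observation sequence $o_0,\dots,o_T$ satisfies*

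$$\ell_Q(g)\le\ell_P(g)+(c-1)J(g)+\varepsilon(T+L)\le c\,\ell_P(g)+\varepsilon(T+L).$$

*Proof.* Put $\eta=\varepsilon/4$, $\theta=n^{1/c}/\eta$, $d=\lceil4L^2\theta\rceil$, and $R=\lceil128\log(16n^2k^L)\rceil\ge L$. Draw $RL$ independent batches, each containing $d$ independent successors of every state. Let $\hat P^a$ be the empirical transition matrix of batch $a$, and let $\hat P$ be their average. Set

$$Q=(1-\eta)\hat P+\tfrac\eta n\mathbf 1\mathbf 1^\top.$$

On the edges of $P$, the weights $W^a_{ij}=\hat P^a_{ij}/P_{ij}$ have mean one and satisfy

$$\mathbb E\,W^a_{ij}W^a_{i'j'}\le1+\frac{\mathbf 1[(i,j)=(i',j')]}{dP_{ij}}.\tag{10}$$

*One block.* Fix a start state, an end state, and a word of $t\le L$ observations. Let $M_P$ be the probability, from the start state, of emitting the word in the next $t$ steps and finishing in the end state. Define $M_Q$ likewise, and assume $M_P>0$.

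Conditioned on this event, the path $x$ under $P$ is a Markov chain $\Pi$ with kernels $\Pi_1,\dots,\Pi_t$. Put $\rho_s=\Pi_s(x_{s-1},x_s)/P_{x_{s-1}x_s}$ and

$$\Lambda=\mathbb E_\Pi\sum_s\log\rho_s=\mathbb E_\Pi\sum_s\log g_s(x_s)-\log M_P.$$

Call step $s$ *surprising* if $\rho_s>\theta$ and *calm* otherwise. Let $N$ count the surprising steps. The function $\log\rho+1/\rho-1$ is non-negative, and it is at least $(\log n)/c$ for $\rho>\theta$. Since $\mathbb E_\Pi[1/\rho_s]\le1$, we get $\mathbb E_\Pi N\le c\Lambda/\log n$. By Markov's inequality, the set $\mathcal G=\{N\le\mathbb E_\Pi N+1\}$ has probability $\zeta\ge1/(L+1)$.

For a tuple $a=(a_1,\dots,a_t)$ of batches, define

$$V_a=\sum_{x\in\mathcal G}\Pi(x)\prod_{s\text{ calm}}W^{a_s}_{x_{s-1}x_s}.$$

Suppose that the batches in $a$ are distinct. Then $\mathbb EV_a=\zeta$. For the second moment, fix $x$ and draw a second path from $\Pi$. By (10), a calm step of $x$ contributes a factor of at most $1+1/(dP_{x_{s-1}x_s})$ if both paths use the same transition there. All other factors are at most one. Given the earlier steps of the second path, each of these upper bounds has mean at most $1+\theta/d$. They are all at least one, so

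$$\mathbb EV_a^2\le\zeta^2+\zeta\big((1+\theta/d)^L-1\big)\le\zeta^2+\frac\zeta{2L}\le2\zeta^2.$$

The Paley–Zygmund inequality gives $\Pr[V_a\ge\zeta/2]\ge1/8$.

The fraction of distinct tuples with $V_a\ge\zeta/2$ is a U-statistic of order $t$ in $RL$ independent batches. By Hoeffding [19, Section 5], it falls below its mean by $y$ with probability at most $\exp(-2\lfloor RL/t\rfloor y^2)$. It is therefore at least $1/16$, except with probability $e^{-R/128}$. There are at most $2n^2k^L$ blocks, so we can fix samples for which this holds for all of them.

At least half of all tuples are distinct. Hence the average $\bar V$ of $V_a$ over all tuples is at least $1/(64(L+1))$. This average is the sum defining $V_a$ with every weight replaced by $\hat P_{ij}/P_{ij}$. On a surprising step, $P_{ij}<1/\theta$, and thus $Q_{ij}\ge n^{1/c-1}P_{ij}$. It follows that

$$M_Q/M_P\ge(1-\eta)^t\,n^{-(1-1/c)(\mathbb E_\Pi N+1)}\,\bar V,$$

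and so

$$\log(M_P/M_Q)\le(c-1)\Lambda+\log n+\log(64(L+1))+\varepsilon t/2.\tag{11}$$

*All blocks.* Cut the $T$ transitions into $m=\lceil T/L\rceil$ blocks. Let $b=(b_0,\dots,b_m)$ be the states at the block boundaries. Their posterior probability is $\mu(b_0)g_0(b_0)\prod_lM_{P,l}/Z_P(g)$. Taking expectations under the posterior, Jensen's inequality gives

$$\ell_Q(g)-\ell_P(g)\le\mathbb E\sum_l\log(M_{P,l}/M_{Q,l}).$$

Given $b$, the path in each block has the law $\Pi$ used above. With $H$ denoting entropy, the formula for the posterior of $b$ yields

$$\mathbb E\sum_l\Lambda_l=J(g)+H(b)+\mathbb E\log\mu(b_0)\le J(g)+m\log n.$$

Summing (11) now gives $\ell_Q(g)-\ell_P(g)\le(c-1)J(g)+m\varepsilon L/2+\varepsilon T/2$, and $mL\le T+L$. $\square$

### 5.2 Optimality of Both Exponents

One family of chains proves all our lower bounds. They apply to every representation with a given number of bits, so they do not depend on our use of hubs. They also tolerate an additive loss of one per time step.

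**Theorem 5.2 (Lower Bounds).** *There is an absolute constant $a>0$ such that the following holds for every $c>1$ and all sufficiently large $n$. Let $\mathcal Q$ be the class of hub matrices of size at most $s$, or any class of at most $n^s$ transition matrices on $n$ states. In each case below, there is an irreducible $P$ with $U\le n^2$ such that every $Q\in\mathcal Q$ fails as stated.*

- *(i) If $s\le a\,n^{1+2/(c+1)}/\log n$, some sequence of indicator evidence has $\ell_Q-c\,\ell_P-T\to\infty$ as $T\to\infty$.*
- *(ii) If $s\le a\,n^{1+1/c}/\log n$, this happens for an observation sequence of the fixed model $O_t=S_t$.*
- *(iii) If $s\le a\,n^2/\log n$, then after observing a suitable state, the two predictions of the next state have total variation distance at least $1/10$.*

*Proof.* We first reduce to a finite class. In a hub matrix, scale each $y_l$ to sum to one, so that all parameters lie in $[0,1]$. Round them down to multiples of $n^{-4}$. Since $s\le n^2$, each entry of $Q$ decreases by at most $1/n$. Thus, for either kind of class, there is a list of $n^{O(s)}$ substochastic matrices such that every $Q\in\mathcal Q$ satisfies $Q\le Q'+1/n$ for some $Q'$ on the list.

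Let $m$ be $10^{-4}n^{2/(c+1)}$, $10^{-4}n^{1/c}$, or $10^{-4}n$ in the three cases. Draw an undirected graph on the states, including each edge independently with probability $m/n$. With probability tending to one, it is connected and all degrees lie in $[m/2,2m]$. Let $P$ be its stationary simple random walk, which has $U\le n^2$.

Call a pair $\{i,j\}$ *heavy* for $Q'$ if $Q'_{ij}$ or $Q'_{ji}$ exceeds $100/n$, and *light* otherwise. There are at most $n^2/100$ heavy pairs. By a Chernoff bound, at least $nm/16$ of them are edges with probability at most $2^{-nm/16}$. For small enough $a$, a union bound gives a graph with the above properties and fewer than $nm/16$ heavy edges for every $Q'$ on the list.

This graph has at least $nm/4$ edges. So for each $Q\in\mathcal Q$, some state $j$ has a set $A$ of neighbors along light edges with $m/4\le|A|\le2m$. For $i\in A$, both $Q_{ij}$ and $Q_{ji}$ are at most $101/n$.

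(i) Let the evidence alternate between $\{j\}$ and $A$. One round trip has probability $z_P\ge|A|/(2m)^2\ge1/(16m)$ under $P$ and $z_Q\le2m(101/n)^2$ under $Q$. Hence

$$\frac{z_Q}{z_P^c}\le\frac{101^2}8\cdot\frac{(16m)^{c+1}}{n^2}\le\frac{101^2}8(0.0016)^2<e^{-5}.$$

Thus $\ell_Q-c\,\ell_P$ grows by more than five in every two steps.

(ii) Let the observations alternate between $j$ and one state of $A$. The corresponding ratio per step is at most $101(2m)^c/n<e^{-3}$.

(iii) From $j$, the set $A$ has probability at least $1/8$ under $P$ and at most $202m/n=0.0202$ under $Q$. $\square$

Case (i) explains the gap between the two exponents. The evidence excludes the transitions that $Q$ has stored. The original chain pays for this round trip only when it returns to $j$, while the small model pays in both directions.

## 6 Conclusion

Transition models can be made subquadratic with a guarantee that holds under arbitrary evidence and needs no mixing rate. For a factor $c$ in log-loss, the optimal size is $n^{1+2/(c+1)}$ for all evidence at once. For one observation model and a small additive loss per step, it is $n^{1+1/c}$. Both statements hold up to logarithmic factors. By Theorem 5.2(iii), no comparable saving is possible for state distributions in total variation.

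Our results settle the exponents. We have not optimized the logarithmic factors or the cost of finding the decomposition, and we make no claim about speedups at practical model sizes. It remains open whether the factor $\log U$ in Theorem 4.5 and the additive term in Theorem 5.1 can be removed.

## References

[1] F. A. Marwitz, R. Möller, M. Bender, M. Gehrke. Denoising the future: Top-p distributions for moving through time. arXiv:2506.07578.

[2] X. Boyen, D. Koller. Tractable inference for complex stochastic processes. UAI, 1998.

[3] S. M. Siddiqi, A. W. Moore. Fast inference and learning in large-state-space HMMs. ICML, 2005.

[4] G. E. Henter, W. B. Kleijn. Minimum entropy rate simplification of stochastic processes. IEEE Trans. Pattern Anal. Mach. Intell. 38, 2016.

[5] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.

[6] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.

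[7] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.

[8] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[9] E. Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342.

[10] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. Comput. Complexity 5, 1995.

[11] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. Discrete Comput. Geom. 9, 1993.

[12] R. Kannan, S. Vempala, A. Vetta. On clusterings: Good, bad and spectral. J. ACM 51, 2004.

[13] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NIPS, 2017.

[14] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math. 28, 1975.

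[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[16] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. J. Funct. Anal. 64, 1985.

[17] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput. 82, 1989.

[18] F. Cérou, P. Del Moral, A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. Ann. Inst. H. Poincaré Probab. Statist. 47, 2011.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
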